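# The Wang-Landau Algorithm as Water Filling and the Limits of Its Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Wang-Landau algorithm computes the entropy per site of a lattice spin system in nearly quadratic time, with no assumption on the mixing of the underlying Markov chain. The result holds in every dimension and over any bounded range of inverse temperatures. It covers all bounded finite-range models with integer energies and unit energy steps, including spin glasses and Potts models with a first-order transition. For $V$ sites and a learning rate $1/V\ll\eta\ll1/\log V$, we determine the whole transient phase to leading order: the estimate follows the exact gradient flow of the Dai-Liu objective function, which is a water-filling profile. The first equilibration time is asymptotic to $\eta^{-1}\sum_E\log(g(E)/g_{\min})$, where $g$ is the density of states, and the estimate is already correct to leading order at that time. The momentum, RMSprop and Adam variants trace the same profile and gain at most a constant factor.

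## I. Introduction

The Wang-Landau (WL) algorithm [1] is a standard method for systems that defeat canonical Monte Carlo sampling, such as spin glasses and models with a first-order phase transition. It runs a Metropolis chain, penalizes each energy level that the chain visits, and returns the accumulated penalties as an estimate of the logarithm of the density of states.

Three lines of work bear on its running time. (i) Long-time convergence. For a fixed system and a decreasing learning rate the estimate converges [2, 3], and suitable variants meet the flat histogram criterion in finite time [4]. Dai and Liu [5] identified the algorithm with stochastic gradient descent on a convex function and used this to study its convergence rate. These results rest on ergodicity assumptions and do not track the size of the system. (ii) Special settings. Exit times are known for a three-state example [6], one-dimensional versions of metadynamics have been analyzed in detail [7], and rates for a related mean-field scheme are known in terms of a log-Sobolev constant [8]. (iii) Simulations of large systems. Even with accurate weights, flat-histogram chains are observed to slow down exponentially on spin glasses [9, 10] and at first-order transitions [11].

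The theory thus asks for a sampler that equilibrates, while the algorithm is often used where it does not. In this paper, we prove that equilibration is unnecessary for the entropy per site. We follow the unmodified algorithm, with one walker and single-spin moves on an energy window, as the number of sites $V$ grows. After $V^{2+o(1)}$ iterations its error in the log density of states is $o(V)$ at every level. The finite range of the interaction replaces the mixing assumption.

The proof describes the entire transient phase, that is, the period until every level has been visited. Dai and Liu measured its length numerically and proposed to shorten it by momentum and adaptive learning rates. We obtain its exact asymptotic length, and we show that to leading order these methods only change the speed along a fixed trajectory.

Section II states the main theorem and the ingredients of its proof. Section III derives the first equilibration time and compares the accelerated algorithms. Section IV treats Ising, Potts and spin-glass models, and Section V discusses what remains open. Complete proofs follow in the Supplemental Material.

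## II. A Water-Filling Law

Let $\mathsf X$ be the set of configurations of $q$-valued spins on the torus $(\mathbb Z/L\mathbb Z)^d$, and let $V=L^d$. We consider a sequence of models with $L\to\infty$. The numbers $d,q$ and the constants $R,J,b,\kappa$ below stay fixed.

**Assumption 1.** *The energy $E(x)=\sum_i\Phi_i(x)$ is integer valued, $|\Phi_i|\le J$, and $\Phi_i$ depends only on the spins within distance $R$ of site $i$. For at least $V/J$ sites $i$, there are two configurations that differ only at $i$ and whose energies differ by exactly 1.*

Translation invariance is not required. Let $g(E)$ be the number of configurations with energy $E$, and let $\mu_\beta(x)=e^{-\beta E(x)}/Z(\beta)$ be the Gibbs distribution. Write $\beta(E)$ for the inverse temperature at which the mean energy equals $E$, and set
$$S(E)=\min_\beta\{\log Z(\beta)+\beta E\}.\tag{1}$$
The function $S$ is concave and $S'(E)=\beta(E)$. Moreover, $S(E)$ is the Shannon entropy of $\mu_{\beta(E)}$. Its maximum is at the mean energy $\bar E$ of a uniform configuration.

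Fix $b>0$, as large as desired. The algorithm runs on the window
$$I=\{E\in\mathbb Z:|\beta(E)|\le b\},\qquad N=|I|,\qquad \mathsf X_I=\{x:E(x)\in I\}.$$
The window omits an interval of length at most $(V/b)\log q$ at each end of the spectrum.

The proposal $Q$ picks a uniform site and gives it a uniform value, either among all $q$ values or among the other $q-1$. For $u\in\mathbb R^I$, the kernel $P_u$ accepts a proposed move $x\to y$ with probability $\min\{1,e^{u(E(x))-u(E(y))}\}$ if $y\in\mathsf X_I$, and rejects it otherwise.

> **Algorithm 1: The Wang-Landau algorithm with learning rate $\eta$**
>
> 1. Set $u_0=0$ and draw $x_0$ uniformly from $\mathsf X_I$.
> 2. For $t\ge1$:
>    - (a) Draw $x_t$ from $P_{u_{t-1}}(x_{t-1},\cdot)$ and put $E_t=E(x_t)$.
>    - (b) Set $u_t(E)=u_{t-1}(E)+\eta\,\mathbf 1(E_t=E)$ for $E\in I$.

We do not normalize $u_t$, since adding a constant does not affect $P_u$. To include the accelerated algorithms, we allow any rule of the following kind in step 2(b).

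**Assumption 2.** *The vector $u_t$ is a function of $x_0,\dots,x_t$. There is $\kappa\ge1$ such that, whenever a set of levels $U$ is visited $n$ times during $(s,t]$,*
$$\eta n\le\sum_{E\in U}\big(u_t(E)-u_s(E)\big)\le\kappa\eta(n+\kappa).\tag{2}$$
*The learning rate satisfies $\eta V\to\infty$ and $\eta\log V\to0$.*

Up to a constant, the objective function of [5] is $h(u)=\log\sum_Eg(E)e^{-u(E)}$. Along its gradient flow, the derivative of $e^{u(E)}$ is proportional to $g(E)$. The flow started from zero is therefore
$$u(E)=\log\big(1+e^{-\lambda}g(E)\big)=(\log g(E)-\lambda)_++O(1),\tag{3}$$
with $\lambda$ decreasing in time. This is the depth of water poured into the basin $-\log g$. Put $|u_t|=\sum_Eu_t(E)$, which equals $\eta t$ for Algorithm 1, and define $\lambda_t\le\max_I\log g$ by
$$\sum_{E\in I}(\log g(E)-\lambda_t)_+=|u_t|.\tag{4}$$

The flow (3) uses exact gradients, which require equilibrium samples. Our main result is that the algorithm follows it regardless. We say that an event holds with high probability (w.h.p.) if its failure probability decays faster than every power of $V$.

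**Theorem 1.** *Under Assumptions 1 and 2, fix $\epsilon,\tau>0$ and let $T=\lfloor\tau V^2/\eta\rfloor$. W.h.p., the following two statements hold for all $0\le t\le T$.*

1. *Profile of the estimate:* $\ \max_{E\in I}\big|u_t(E)-(\log g(E)-\lambda_t)_+\big|\le\epsilon V$.
2. *Position of the walker:* $\ \log g(E_t)\ge\lambda_t-\epsilon V$.

Throughout, $c$ and $C$ are positive constants depending only on $d,q,R,J,b,\kappa$, and any further dependence is shown by a subscript. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $V\to\infty$ with all auxiliary parameters fixed. They stand for deterministic bounds, uniform in times and levels. We write
$$w_t=u_t-S,\qquad G_t=e^{w_t},\qquad Y_t=w_t(E_t),$$
and call $Y_t$ the *height* of the walker. The proof has three ingredients.

(i) *Thermal configurations.* Let the integer $K$ bound the energy change in one move, and let $n_\Delta(x)$ be the probability that a proposal from $x$ changes the energy by $\Delta$. For $x\in\mathsf X_I$ and $\beta=\beta(E(x))$, define
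$$\theta(x)=\max\Big\{2c_0-n_1(x),\ 2c_0-n_{-1}(x),\ \max_{1\le\Delta\le K}\big|e^{-\beta\Delta}n_\Delta(x)-n_{-\Delta}(x)\big|\Big\}.\tag{5}$$
We call $x$ *$\delta$-thermal* if $\theta(x)\le\delta$. This condition involves only local statistics, and it can hold in a state from which the chain takes very long to escape.

**Lemma 1.** *For a suitable constant $c_0\in(0,1/4]$ and large $V$:*

*(a) $|\beta(E+1)-\beta(E)|\le C/V$ on $I$, and both ends of $I$ are at distance at least $cV$ from $\bar E$.*

*(b) For each $\delta>0$ there is $c_\delta>0$ such that, for $E\in I$, at most $e^{S(E)-c_\delta V}$ configurations of energy $E$ are not $\delta$-thermal.*

*(c) $S(E)-o(V)\le\log g(E)\le S(E)$ for $E\in I$.*

In particular, $cV\le N\le CV$, and $\theta(x_t)$ changes by at most $C/V$ per iteration.

(ii) *Comparison of levels.* Put $B=b+1+\log(4\kappa/c_0)$. A time $t$ is *$\delta$-good* if $x_t$ is $\delta$-thermal and $u_t$ is $B$-Lipschitz on $I$. Let $I_a=\{E\in I:|E-a|\le K\}$. The constant $C$ in the next lemma does not depend on $M$.

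**Lemma 2.** *For each integer $M>2K$ there is $\delta(M)\in(0,c_0]$ such that, w.h.p., (a) and (b) hold for every interval $[s,t]\subseteq[0,T]$ of $\delta(M)$-good times.*

*(a) The height satisfies*
$$Y_t\le w_t(E_s)+C|E_t-E_s|/M+o(V).\tag{6}$$

*(b) For $a,a'\in I$ with $2K<|a-a'|\le M$,*
$$G_t(a')-G_s(a')\le C\sum_{E\in I_a}\big(G_t(E)-G_s(E)\big)+o(1)\,G_t(a').\tag{7}$$

*(c) In addition, there is $\delta_0>0$ such that, w.h.p., $u_t$ is $B$-Lipschitz for all $t\le\sigma$. Here $\sigma$ is the smaller of $T$ and the first $t\ge0$ at which $x_t$ is not $\delta_0$-thermal.*

(iii) *Dissipation.* For convenience, extend the run to $-V^2\le t<0$ by a stationary trajectory of $P_0$, with $u_t=0$. By the bounded differences inequality, w.h.p.,
$$|E_t-\bar E|\le V^{2/3}\quad\text{and}\quad Y_t\le\min_Iw_0+o(V)\qquad\text{for }-V^2\le t\le0.\tag{8}$$
Given an integer $A$, let $\bar Y_s$ be the average of $Y_v$ over $s-AV\le v<s$.

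**Lemma 3.** *For each $\delta>0$ there is $\gamma(\delta)>0$ with the following property. For every $\epsilon>0$ and every sufficiently large $A$, w.h.p.,*
$$Y_t\le\bar Y_s+\epsilon V-\gamma(\delta)V\,\mathbf 1(x_s\text{ is not }\delta\text{-thermal})\tag{9}$$
*whenever $0\le s\le t\le\min\{s+AV,\sigma\}$.*

By Lemma 3, each non-thermal episode costs the walker a height of order $V$. Using Lemma 2(a), we show that regaining this height takes order $V^2/\eta$ iterations. Hence there are only boundedly many such episodes, and Lemma 2(b) flattens $w_t$ during the remaining time.

Several of these ideas have precedents. An initial accumulation stage was described by Zhou and Bhatt [12], and growth of the estimate behind a moving frontier by Zhou et al. [13]. Lemma 1(c) is a form of the equivalence of ensembles [14]. Lemma 2 is related in spirit to Tóth's control of local times for self-repelling walks [15]. Lemma 3 adapts Holley's free energy argument [16] and the entropy method of hydrodynamic limits [17, 18], and its key step uses local stationarity in the sense of Liu et al. [19]. Here the weights depend on the trajectory and need not resemble any temperature, and their regularity has to be proved along the way.

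## III. Timing and Accelerating the Transient Phase

Following [5], the *first equilibration time* $t_{\rm eq}$ is the first time by which every level has been visited. The schedule of [5] keeps the learning rate constant until then. Let $g_{\min}=\min_Ig$, and define
$$\mathcal W=\sum_{E\in I}\log\frac{g(E)}{g_{\min}},\qquad \hat g_t(E)=\frac{q^Ve^{u_t(E)}}{\sum_{E'\in I}e^{u_t(E')}}.\tag{10}$$

**Corollary 1.** *Under Assumptions 1 and 2, $cV^2\le\mathcal W\le CV^2$. For each $\epsilon>0$ and each sufficiently large $\tau$, w.h.p. $t_{\rm eq}\le T$ and:*

1. $(1-\epsilon)\mathcal W\le|u_{t_{\rm eq}}|\le(1+\epsilon)\mathcal W$.
2. $\max_{E\in I}|\log\hat g_t(E)-\log g(E)|\le\epsilon V$ *for all* $t_{\rm eq}\le t\le T$.

For the WL algorithm this gives, in probability,
$$t_{\rm eq}\sim\frac1\eta\sum_{E\in I}\log\frac{g(E)}{g_{\min}}.\tag{11}$$
No relaxation time appears in (11). By part 2, having visited every level is a valid stopping rule for the entropy per site.

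Taking $\eta=(\log V)^{-2}$, for example, gives $O(V^2\log^2V)$ iterations. The exponent 2 is optimal among rules satisfying (2) with $\eta\le1$. Indeed, a nonnegative $u$ with the accuracy of part 2 has $|u|\ge\mathcal W-2\epsilon VN$.

We now turn to the accelerated updates of [5]. For a fixed weighting factor $\omega\in(0,1)$, let
$$m_t(E)=(1-\omega)\sum_{s=1}^t\omega^{t-s}\mathbf 1(E_s=E).$$
The table lists the increments at nominal learning rate $\eta_0$. The last column is the asymptotic factor by which $t_{\rm eq}$ is shorter than for the WL algorithm at the same $\eta_0$.

| Method | Increment of $u(E)$ | Speed-up |
|---|---|---|
| Momentum | $\eta_0m_t(E)/(1-\omega)$ | exactly $1/(1-\omega)$ |
| RMSprop | $\eta_0/\sqrt{m_t(E)}$ at $E=E_t$ only | between $1$ and $1/\sqrt{1-\omega}$ |
| Adam (the AWL algorithm of [5]) | $\eta_0\sqrt{m_t(E)}$ | between $1$ and $\sqrt{1-\omega}/(1-\sqrt\omega)$ |

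The first two rules satisfy (2) with $\eta=\eta_0$, and with $\kappa=1/(1-\omega)$ and $\kappa=1/\sqrt{1-\omega}$ respectively. For the third, subadditivity of the square root gives (2) with $\eta=\eta_0\sqrt{1-\omega}$ and $\kappa=1/(1-\sqrt\omega)$. The last column then follows from Corollary 1 and $\sum_Em_t(E)=1-\omega^t$.

At $\omega=0.9$, the AWL algorithm gains a factor of at most $6.2$. In the regime of Assumption 2, the WL algorithm obtains the same gain, with the same leading-order accuracy, by multiplying its learning rate by a constant.

## IV. Illustrations

We apply the results to three families of nearest-neighbor models. The first two include the benchmarks of [1, 5].

(a) *The Ising model.* Take $E(x)=-\frac14\sum_{\langle i,j\rangle}x_ix_j+\text{const}$ with $x_i=\pm1$. Each site has an even number of neighbors, so a flip changes $E$ by an integer, and a change by 1 is possible at every site. Assumption 1 holds. On the $L\times L$ lattice, the transient phase lasts $\Theta(L^2/\eta)$ sweeps.

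On a ring the constant is elementary. There $E$ is half the number of domain walls and $g(E)=2\binom V{2E}$. With $H_2$ the binary entropy in nats and $p=1/(1+e^{b/2})$,
$$\frac{\eta\,t_{\rm eq}}{V^2}\longrightarrow\frac12\int_p^{1-p}\big(H_2(y)-H_2(p)\big)\,dy.$$
The right side tends to $1/4$ as $b\to\infty$.

(b) *The Potts model.* Take $E(x)=-\sum_{\langle i,j\rangle}\mathbf 1(x_i=x_j)$ with $q\ge3$. If one neighbor of a site has color 1 and the others have color 3, recoloring the site from 1 to 2 raises the energy by 1. Assumption 1 holds. For the planar ten-state model and large $b$, the window contains the whole coexistence interval. Formula (11) and the accuracy guarantee hold despite the droplet barriers studied in [11].

(c) *The Edwards-Anderson spin glass.* Insert couplings $J_{ij}=\pm1$ in (a). The results hold for every realization of the couplings and in every dimension, including at temperatures below any spin-glass transition. Some restriction to a window is to be expected here. A run that visits the full spectrum finds a ground state, and this problem is NP-hard for three-dimensional spin glasses [20].

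## V. Conclusion

We have shown that, on finite-range lattice models, the WL algorithm follows its exact gradient flow to leading order whether or not its sampler mixes. This yields a nearly quadratic running time for the entropy per site, the asymptotic length of the transient phase, and a constant-factor limit on the accelerations of [5].

The error we control is $o(V)$, with no explicit rate, so it does not resolve finite-size quantities such as interface free energies. The same accuracy can be reached by enumerating large blocks; the content of Theorem 1 is that the algorithm used in practice reaches it. The theorem also leaves room for gains from momentum at finite sizes or at learning rates of order one. It remains open whether $\eta\log V\to0$ can be weakened to $\eta\to0$, and whether updates spread over many levels, which violate (2), provably lower the exponent 2.

## Supplemental Material

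We use the following elementary fact several times. If $\phi\ge0$ is $2B$-Lipschitz on $I$, then
$$\sum_E\phi(E)\ge c\,\min\{\max\phi,\,N\}^2.\tag{S1}$$
Put $\zeta=\sqrt{\eta\log V}$. Then $\zeta\to0$ and $\zeta/\eta\gg\log V$. Since $T\le V^3$ for large $V$, union bounds over times and levels preserve the estimates that hold w.h.p. We write $H$ for Shannon entropy and $\mathcal F_t$ for the history up to time $t$.

### A. Proof of Lemma 1

Let $|\beta|\le b$. Among the sites that admit a unit energy change, select $cV$ whose balls of radius $2R$ are more than $2R$ apart. Condition $\mu_\beta$ on the spins outside these balls. The balls become independent, every pattern on a ball has probability at least $c$, and $E$ is a sum of functions of single balls.

It follows that $\operatorname{Var}_{\mu_\beta}E\ge cV$. Since $\beta'(E)=-1/\operatorname{Var}_{\mu_{\beta(E)}}E$, this proves (a). Each ball permits a unit increase of the energy with probability at least $c$, and likewise a unit decrease. Hoeffding's inequality therefore gives $c_0\in(0,1/4]$ such that
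$$\mu_\beta\big(\min\{n_1,n_{-1}\}<2c_0\big)\le e^{-cV}.\tag{S2}$$

Next, write $V(e^{-\beta\Delta}n_\Delta-n_{-\Delta})=\sum_i\xi_i$, where $\xi_i$ comes from the proposals at site $i$. Each $\xi_i$ is bounded and depends on the spins within distance $2R$ of $i$. By the symmetry of $Q$, it has mean zero under $\mu_\beta$ given all spins other than $x_i$.

Split the sites into boundedly many classes with mutual distances above $2R$ within each class. Given the spins outside a class, the $\xi_i$ of that class are independent. Hoeffding's inequality shows that $|\sum_i\xi_i|>\delta V$ has exponentially small probability. Every configuration of energy $E$ has $\mu_{\beta(E)}$-probability $e^{-S(E)}$. Together with (S2), this proves (b) and the upper bound in (c).

For the lower bound, place $n=\lfloor L/\ell\rfloor^d$ disjoint cubes of fixed side $\ell$, leaving $o(V)$ sites uncovered. Let $e_j$ be the sum of those $\Phi_i$ whose ball of radius $R$ lies in the $j$th cube. Then
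$$\Big|E(x)-\sum_je_j(x)\Big|\le CV/\ell.\tag{S3}$$
Fix $E\in I$, and let $\nu$ be the product of the marginals of $\mu_{\beta(E)}$ on the cubes and on the uncovered set. Subadditivity gives $H(\nu)\ge S(E)$. Independence and (S3) give $\mathbb E_\nu|E(y)-E|\le CV/\ell$.

The shell $\{y:|E(y)-E|\le V/\sqrt\ell\}$ thus has $\nu$-probability at least $1-C/\sqrt\ell$. By the entropy bound, it contains at least $\exp(S(E)-CV/\sqrt\ell)$ configurations. By (S2), at most $\exp(S(E)+bV/\sqrt\ell-cV)$ of them have $\min\{n_1,n_{-1}\}<2c_0$. For large $\ell$ this is less than half.

One move changes $n_{\pm1}$ by at most $C/V$. So, for large $\ell$, the chain $Q$ started from any remaining $y$ is at level $E$ after $k=|E(y)-E|$ steps with probability at least $c_0^k$. Since $Q$ is doubly stochastic, summing over $y$ and $k$ gives
$$(V+1)\,g(E)\ge\tfrac12\,c_0^{V/\sqrt\ell}\exp\big(S(E)-CV/\sqrt\ell\big).$$
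As $\ell$ is arbitrary, (c) follows. ∎

### B. Proof of Lemma 2

**The frozen chain.** Let $t$ be $\delta$-good, with $\delta\le c_0$. For distinct $E,E'\in I$, put
$$p(E,E')=n_{E'-E}(x_t)\min\{1,e^{u_t(E)-u_t(E')}\},$$
$$\hat p(E,E')=\min\Big\{p(E,E'),\ \frac{G_t(E)}{G_t(E')}\,p(E',E)\Big\}.$$
The *frozen chain* on $I$ moves according to $\hat p$ and otherwise stays in place. It is reversible with respect to $1/G_t$, its jumps have size at most $K$, and each unit step has probability at least $c_0e^{-B-b}$.

The second term in the definition of $\hat p$ is $p(E,E')$ with $n_{E'-E}$ replaced by $e^{S(E')-S(E)}n_{E-E'}$. By (5) and Lemma 1(a), $|\hat p-p|\le C\delta+o(1)$ within any fixed distance of $E_t$. Over a fixed number $k$ of iterations, $u$ and the $n_\Delta$ change by $o(1)$. Hence, given $\mathcal F_t$,
$$d_{\rm TV}\big((E_t,\dots,E_{t+k}),\ \text{frozen chain started at }E_t\big)\le Ck\delta+o(1).\tag{S4}$$

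View the frozen chain as an electrical network with conductances $\hat p(E,E')/G_t(E)$. The effective conductance between disjoint sets $U,U'$ is
$$\mathcal C(U,U')=\sum_{E\in U}G_t(E)^{-1}\,\mathbb P_E(\text{reach }U'\text{ before returning to }U).$$
It is also the least Dirichlet energy of a function equal to 0 on $U$ and 1 on $U'$ [21, Ch. 2]. For $a_-<a_+$ in $I$, let $\mathcal R_t=\sum_{a_-\le E\le a_+}G_t(E)$. We have
$$c/\mathcal R_t\le\mathcal C(\{E\le a_-\},\{E\ge a_+\})\le C/\mathcal R_t.\tag{S5}$$
For the lower bound, keep only the unit edges. For the upper bound, use the function whose increments on $(a_-,a_+]$ are proportional to $G_t$. Both computations use that $\log G_t$ is $(B+b)$-Lipschitz.

**Lemma 4.** *There is a constant $C_1\ge1$ such that, for each $M>2K$, some $\delta=\delta(M)\in(0,c_0]$ has the following property for large $V$. Let $2K<|a-a'|\le M$, and let $s$ be a $\delta$-good time with $E_s\in I_a$. Let $s^+$ be the first later time that is not $\delta$-good or at which the walker is in $I_a$. Then*
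$$X_s=\sum_{s<t<s^+}G_t(a')\mathbf 1(E_t\in I_{a'})$$
*satisfies $\mathbb E[X_s\mid\mathcal F_s]\le C_1G_s(a)$ and $\mathbb P(X_s>zG_s(a)\mid\mathcal F_s)\le C_Me^{-z/C_M}$ for all $z\ge0$.*

*Proof.* By symmetry assume $a<a'$. Put $a_-=a+K$, $a_+=a'-K$ and $U=I\cap[a-K,a'+K]$. Let $\mathcal N$ count the visits to $U$ during $[s,s^+)$. From $U$, at most $M+K$ unit steps lead to $I_a$, and at a good time each has probability at least $c_0e^{-B}$. Therefore
$$\mathbb P(\mathcal N>k\mid\mathcal F_s)\le C_Me^{-k/C_M}.\tag{S6}$$
The same bound holds for the time a frozen chain needs to leave $(a_-,a_+)$.

Level $a$ is not visited during $(s,s^+)$. So (2) and the Lipschitz bound give $G_t(a')\le C_MG_s(a)$ on this interval. Thus $X_s\le C_M\mathcal N G_s(a)$, which proves the tail bound.

We claim two estimates.

1. The walker reaches $I_{a'}$ before $s^+$ with conditional probability at most $CG_s(a)/\mathcal R_s$.
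2. From a good time $t$ with $E_t\in I_{a'}$, with conditional probability at least $cG_t(a')/\mathcal R_t$, it reaches $I_a$ after at most $2K+1$ visits to $I_{a'}$, counting the present one.

Consider first the frozen chains at times $s$ and $t$. Estimate 1 follows from the upper bound in (S5), since $I_a$ cannot be jumped over. For estimate 2, only levels of $I_{a'}$ contribute to the sum defining $\mathcal C(\{E\ge a_+\},\{E\le a_-\})$. By (S5), one of them has escape probability at least $cG_t(a')/\mathcal R_t$. It can be reached by at most $2K$ unit steps.

To pass to the actual walker, discard the passages longer than $k$ steps and apply (S4). The error is at most $C_Me^{-k/C_M}+Ck\delta+o(1)$. Both claimed bounds are at least $1/C_M$. Choosing $k$ large and then $\delta$ small proves the claims, with $c$ and $C$ independent of $M$.

By (S6), choose $k_0=k_0(M)$ with $\mathbb E[X_s\mathbf 1(\mathcal N>k_0)\mid\mathcal F_s]\le G_s(a)$. Up to the $k_0$th visit to $U$, (2) gives $G_t=(1+o(1))G_s$ on $U$. By estimates 1 and 2, the expected number of visits to $I_{a'}$ in this part of the excursion is at most
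$$C\,\frac{G_s(a)}{\mathcal R_s}\cdot\frac{\mathcal R_s}{G_s(a')}.$$
Each contributes at most $2G_s(a')$ to $X_s$, which proves the lemma. ∎

**Proof of (a).** Fix $s$ and an integer $z\ge0$, and condition on $\mathcal F_s$. Let $a_j=E_s+jM$ for those $j\ge0$ with $a_j\in I$; the downward direction is identical. Let $s'$ be the first time from $s$ on that is not good, exceeds $T$, or has $w_{s'}(a_0)>w_s(a_0)+z$. Put
$$\Lambda_j=\sum_{s\le v<s'}G_v(a_j)\mathbf 1(E_v\in I_{a_j}).$$
Each visit counted in $\Lambda_{j+1}$ belongs to an excursion that starts at a visit counted in $\Lambda_j$. Lemma 4 gives $\mathbb E\Lambda_{j+1}\le C_1\mathbb E\Lambda_j$, while $\Lambda_0\le(T+1)e^zG_s(a_0)$. By Markov's inequality, w.h.p.,
$$\Lambda_j\le C_1^{\,j}e^{z+\sqrt V}G_s(a_0)\qquad\text{for all }s\le T,\ z\le V^3\text{ and }j.$$

Given a good interval $[s,t]$ with $E_t\ge E_s$, take $z=\lceil w_t(a_0)-w_s(a_0)\rceil$, so that $t<s'$. Take the largest $j$ with $a_j\le E_t$. The set $I_{a_j}$ is visited during $[s,t]$, and (2) applied after the last such visit gives $G_t(a_j)\le2\Lambda_j$. Since $Y_t\le w_t(a_j)+CM$, we obtain (6).

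**Proof of (b).** Fix $s,a,a'$ and an integer $z\ge0$, and put $\bar G=e^zG_s(a)$. Consider the successive visits $v\ge s$ to $I_a$ that precede the first time from $s$ on that is not good, and that have $G_v(a)\le\bar G$. By Lemma 4 and a second-order expansion, there is $\vartheta=\vartheta(M)>0$ with
$$\mathbb E\big[e^{\vartheta X_v/\bar G}\mid\mathcal F_v\big]\le\exp\big(2C_1\vartheta G_v(a)/\bar G\big).$$
Apply the maximal inequality for nonnegative supermartingales. Except with probability $e^{-\vartheta\zeta/\eta}$, all partial sums satisfy
$$\sum_vX_v\le2C_1\sum_vG_v(a)+\bar G\,\zeta/\eta.\tag{S7}$$
As in (S6), w.h.p. at most $\zeta/\eta$ visits to $I_{a'}$ precede the first visit to $I_a$ in the good interval.

Take a union bound over $s,a,a'$ and $z\le V^3$. Given a good interval $[s,t]$, choose $z$ with $G_t(a)\le\bar G\le eG_t(a)$. Since $G_t(a)\le C_MG_t(a')$, we get
$$\eta\sum_{s<v\le t}G_v(a')\mathbf 1(E_v=a')\le2C_1\eta\sum_{s<v\le t}G_v(a)\mathbf 1(E_v\in I_a)+o(1)G_t(a').$$
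By (2), $u(a')$ grows by at most $C\eta$ from one visit to the next. So $G_t(a')-G_s(a')$ is at most $C$ times the left side plus $o(1)G_t(a')$. A visit to $I_a$ at time $v$ increases $\sum_{E\in I_a}G(E)$ by at least $c\eta G_v(a)$. This bounds the right side and proves (7).

**Proof of (c).** We will choose $M$ large and then $\delta_0\le\delta(M)$ small. Let $\sigma'$ be the smaller of $T$ and the first $t\ge0$ that is not $\delta_0$-good. It suffices to show that $u_{\sigma'}$ is $B$-Lipschitz w.h.p., since then $\sigma'=\sigma$.

Apply (7) with $s=0$. If $u_v(a')\ge1$, then $G_0(a')\le G_v(a')/e$. So there is $C_2$, independent of $M$, such that w.h.p., for all $v<\sigma'$ and $a'\in I$,
$$u_v(a')\ge1\ \Longrightarrow\ G_v(E)\ge G_v(a')/C_2\ \text{ for all }E\in I\text{ with }2K<|E-a'|\le M.\tag{S8}$$

Fix adjacent levels $a,a'$. Call $v<\sigma'$ *steep* if (S8) holds at $v$ and $u_v(a')-u_v(a)\ge B-1$. Suppose that $v$ is steep and $E_v=a$.

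By reversibility, the frozen chain hits $a'$ before returning to $a$ with probability at most
$$G_v(a)/G_v(a')\le e^{b+1-B}=c_0/(4\kappa).$$
By (S5) and (S8), applied on each side of $a$, it reaches distance $M$ before returning with probability at most $C/M$, for large $M$. The probability that it neither returns nor reaches distance $M$ within $k$ steps is at most $C_Me^{-k/C_M}$. Choose $M$, $k$ and $\delta_0$ in this order. By (S4), the actual walker hits $a'$ before returning to $a$ with probability at most $c_0/(2\kappa)$.

At a steep time, a walker at $a'$ moves to $a$ with probability at least $c_0$. Within a run of steep times, the number of visits to $a'$ that follow a visit to $a$ and precede the next therefore has a geometric tail and conditional mean at most $1/(2\kappa)$. The argument for (S7), including the visits before the first one to $a$, shows that w.h.p. every interval of steep times satisfies
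$$\#\{\text{visits to }a'\}\le\kappa^{-1}\#\{\text{visits to }a\}+2\zeta/\eta.$$
By (2), $u(a')-u(a)$ grows by at most $o(1)$ over such an interval. This difference starts at 0 and changes by $o(1)$ per iteration. It is thus at most $B-1+o(1)$ at time $\sigma'$. A union bound over adjacent pairs completes the proof. ∎

### C. Proof of Lemma 3

We first show that approximate detailed balance, for any Lipschitz weights, forces nearly maximal entropy.

**Lemma 5.** *For each $\epsilon>0$ there is $\alpha>0$ such that the following holds for large $V$. Let $u$ be $(B+1)$-Lipschitz, and let $\mu$ be a distribution on $\mathsf X_I$ with*
$$\sum_{x,y}|\mu(x)P_u(x,y)-\mu(y)P_u(y,x)|\le\alpha.$$
*Suppose that $\mu$ gives probability at most $\alpha$ to the levels within $1/\alpha$ of the ends of $I$. Then $H(\mu)\ge\mathbb E_\mu S(E(x))-\epsilon V$.*

*Proof.* Use the $n$ cubes of part A. Let $\Gamma$ be the union of $m$ of them, drawn uniformly without replacement and independently of $x\sim\mu$. Let $[x]$ be the set of configurations that agree with $x$ outside $\Gamma$. Divide the cubes at random into $\lfloor n/m\rfloor$ groups of size $m$ and a remainder. The chain rule, and the fact that conditioning reduces entropy, give
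$$\frac{H(\mu)}V\ge\frac{1-o(1)}{|\Gamma|}\,\mathbb E\log\frac{\mu([x])}{\mu(x)}.\tag{S9}$$

Put $f(x)=\mu(x)e^{u(E(x))}$. Let $d_i$ be the sum of
$$e^{-\max\{u(E(y)),\,u(E(y'))\}}\,|f(y)-f(y')|$$
over pairs $y,y'\in\mathsf X_I$ that differ exactly at $i$. Each such pair has $Q(y,y')\ge1/(qV)$, so the hypothesis gives $\sum_id_i\le qV\alpha$.

Call $(x,\Gamma)$ *regular* if $E(x)$ is farther than $K|\Gamma|$ from the ends of $I$ and $f\ge f(x)/2$ on $[x]$. Suppose that only the second condition fails. Changing one site at a time, we find neighbors $y,y'\in[x]$ with $|f(y)-f(y')|\ge f(x)/(2|\Gamma|)$. Their term in $\sum_{i\in\Gamma}d_i$ is at least $\mu(x)/C_{\ell,m}$, and each pair is used by at most $q^{|\Gamma|}$ configurations $x$. A given site lies in $\Gamma$ with probability at most $2|\Gamma|/V$. Hence, if $1/\alpha\ge K|\Gamma|$,
$$\mathbb P\big((x,\Gamma)\text{ is not regular}\big)\le C_{\ell,m}\alpha.$$

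The logarithm in (S9) is always nonnegative. For a regular pair it is at least $\psi-\log2$, where
$$\psi=\log\sum_{y\in[x]}e^{-(B+1)|E(y)-E(x)|}\in[0,|\Gamma|\log q].$$

Fix $x$. Let $\nu$ be the law on $[x]$ that fills the selected cubes independently from the marginals of $\mu_{\beta(E(x))}$. Jensen's inequality gives
$$\psi\ge H(\nu)-(B+1)\,\mathbb E_\nu|E(y)-E(x)|.$$
By subadditivity, the average of $H(\nu)$ over $\Gamma$ is at least $\frac mn\big(S(E(x))-o(V)\big)$.

Up to an error $Cm\ell^{d-1}$, the difference $E(y)-E(x)$ is the sum of $e_j(y)-e_j(x)$ over the selected cubes. The mean energy of $\mu_{\beta(E(x))}$ is $E(x)$. So by (S3), the mean of this sum over $\Gamma$ and $y$ is at most $Cm\ell^{d-1}$ in absolute value. Its variance is at most $Cm\ell^{2d}$. Combining these estimates with (S9),
$$\frac{H(\mu)}V\ge\frac{\mathbb E_\mu S(E(x))}V-\frac C\ell-\frac C{\sqrt m}-C_{\ell,m}\alpha-o(1).$$
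Choose $\ell$ and $m$ large, and then $\alpha$ small. ∎

**Removing the feedback.** Fix $0\le s\le t\le s+AV$, put $t_0=s-AV$, and condition on $\mathcal F_{t_0}$. Let $\mathcal B$ be the event that $u_v$ is $B$-Lipschitz on $[t_0,t]$, that (8) holds at the nonpositive times of this interval, and that (9) fails. We split $\mathcal B$ into two parts according to whether $x_s$ is $\delta$-thermal.

By Lemma 2(c), it suffices to show that each part has conditional probability below $e^{-\sqrt V}$ for large $V$. Suppose that one part does not.

Round the weights coordinatewise by
$$\tilde u_v=u_{t_0}+\zeta\lfloor(u_v-u_{t_0})/\zeta\rfloor,\qquad t_0\le v\le t.$$
By (2), this sequence makes $O(\eta V/\zeta)$ increments of size $\zeta$, each specified by a time and a level. The number of possible sequences is therefore at most $\exp(O(\eta V\log V/\zeta))=e^{o(V)}$.

Condition on the chosen part of $\mathcal B$ and on the sequence that is most likely given that part. The conditioning event has probability at least $e^{-o(V)}$. Call the resulting law $\mathbb P'$. Expectations and entropies below refer to $\mathbb P'$, under which $\tilde u_v$ is deterministic and $(B+1)$-Lipschitz.

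Let $\tilde P_v=(1-\zeta)P_{\tilde u_v}+\zeta\,\mathrm{Id}$. Entrywise, including the diagonal, $P_{u_v}\le e^\zeta(1-\zeta)^{-1}\tilde P_v$. Hence $\mathbb P'$ has density at most $e^{o(V)}$ with respect to the Markov chain with kernels $\tilde P_v$. Define the forward and backward relative entropies
$$k_v=\mathbb E\log\frac{\mathbb P'(x_{v+1}\mid x_v)}{\tilde P_v(x_v,x_{v+1})},\qquad k'_v=\mathbb E\log\frac{\mathbb P'(x_v\mid x_{v+1})}{\tilde P_v(x_{v+1},x_v)}.$$
Both are nonnegative. The chain rule and the convexity of relative entropy give $\sum_vk_v=o(V)$.

**The free energy balance.** Put $F_v=\mathbb E\,\tilde u_v(E_v)-H(x_v)$. Since $\tilde P_v$ is reversible with respect to $e^{-\tilde u_v(E(x))}$,
$$F_{v+1}-F_v=k_v-k'_v+\mathbb E\big[(\tilde u_{v+1}-\tilde u_v)(E_{v+1})\big].$$
The last terms are nonnegative and sum to $O(\eta V)=o(V)$. Thus, for $t_0\le v\le t$,
$$F_t\le F_v-\sum_{v\le j<t}(k_j+k'_j)+o(V).\tag{S10}$$
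The weights are Lipschitz and nondecreasing, so $F_{t_0}-F_t\le CV$. Consequently, with $C$ independent of $A$,
$$\sum_{t_0\le j<t}(k_j+k_j')\le CV.\tag{S11}$$

Let $D_v=\mathbb E\,S(E_v)-H(x_v)$. Then $F_v=\mathbb EY_v+D_v+o(1)$. Since $\log g\le S$, we also have $-\log N\le D_v\le V\log q$.

**Small dissipation implies small $D_v$.** We claim that for each $\epsilon'>0$ there is $\alpha'(\epsilon')>0$, independent of $A$, such that for all but $o(V)$ times $v\in[t_0,t)$,
$$k_v+k'_v\le\alpha'(\epsilon')\ \Longrightarrow\ D_v\le\epsilon'V.\tag{S12}$$

Let $\pi_v$ be the law of $x_v$. Two applications of Pinsker's inequality give
$$\sum_{x,y}\big|\pi_v(x)\tilde P_v(x,y)-\pi_{v+1}(y)\tilde P_v(y,x)\big|\le2\sqrt{k_v+k'_v}.$$
Exchange $x$ and $y$ and average the two inequalities. The mixture $\mu=(\pi_v+\pi_{v+1})/2$ then satisfies the detailed balance hypothesis of Lemma 5 for $\tilde u_v$, with error $3\sqrt{k_v+k'_v}$. One move changes at most one spin, so $H(\mu)\le H(x_v)+C\log V$ and $\mathbb E_\mu S\ge\mathbb ES(E_v)-C$.

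It remains to check the hypothesis on the ends of $I$. The function $u_t-u_{t_0}$ is nonnegative and $2B$-Lipschitz, and its sum is $O(\eta V)$. By (S1) its maximum is $O(\sqrt{\eta V})$. By (2), each level therefore receives $O(\sqrt{V/\eta})=o(V)$ visits at positive times in $(t_0,t]$. At nonpositive times the walker is far from the ends, by (8) and Lemma 1(a). Thus for any fixed $\alpha$, the hypothesis fails at only $o(V)$ times. Lemma 5 now gives (S12).

**Conclusion.** By (S11) and (S12) with $\epsilon'=\epsilon/4$, the average of $D_v$ over $[t_0,s)$ is at most $\epsilon V/2$ once $A$ is large. Averaging (S10) over these times gives
$$\mathbb EY_t\le\mathbb E\bar Y_s+\frac{\epsilon V}2-\frac1{AV}\sum_{t_0\le v<s}\ \sum_{v\le j<t}(k_j+k'_j)+o(V).\tag{S13}$$
In the thermal case, this contradicts the fact that (9) fails $\mathbb P'$-almost surely.

In the other case, we may assume $\delta\le1$ in choosing the constants. Since $\theta$ changes by at most $C/V$ per iteration, $x_j$ is not $\delta/2$-thermal for any $j\in[s-c\delta V,s]$. Lemma 1(b) gives $D_j\ge c_{\delta/2}V-\log N$ at these times. By (S12), all but $o(V)$ of them have $k_j+k'_j>\alpha'(c_{\delta/2}/2)$.

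Put $\gamma(\delta)=\frac12c\,\delta\,\alpha'(c_{\delta/2}/2)$, which depends on neither $\epsilon$ nor $A$. For at least half of the times $v$ in (S13), the inner sum is at least $2\gamma(\delta)V-o(V)$. So (S13) again contradicts the failure of (9). ∎

### D. Proof of Theorem 1

We use Lemmas 2 and 3 for finitely many choices of their parameters, and work on the intersection of the corresponding events. Until Step 4, all times are at most $\sigma$. Thus $u_t$ is $B$-Lipschitz, $|Y_t|=O(V)$, and $Y_t$ changes by at most $C$ per iteration. Let $\underline w_t=\min_Iw_t$, which is nondecreasing in $t$.

**Lemma 6.** *For each $\epsilon>0$ there is $\rho>0$ such that, for every sufficiently large $A$, w.h.p.,*
$$Y_t\le\bar Y_s+\epsilon V\qquad\text{whenever }0\le s\le t\le\sigma\text{ and }t-s\le\rho V^2/\eta.$$

*Proof.* Let $M$ be large in terms of $\epsilon$. Put $\delta=\delta(M)$ and $\epsilon_1=\min\{\epsilon,\gamma(\delta)\}/20$. Use Lemma 3 with $\delta$ and $\epsilon_1$. By (2) and (S1), we can choose $\rho$ so that $u_t-u_s\le\epsilon_1V/4$ at every level.

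Suppose that $Y_t>\bar Y_s+\epsilon V$, and put $z_j=\bar Y_s+j\epsilon_1V$. By (9), $t>s+AV$ and $Y_v\le z_1$ on $[s,s+AV]$. For $2\le j\le\epsilon/\epsilon_1$, let $t_j$ be the first time after $s$ with $Y>z_j$, and let $s_j$ be the last time before $t_j$ with $Y\le z_{j-1}$. Then $s_j\ge s+AV$.

For $v\in[s_j,t_j]$ we have $\bar Y_v\le z_j$ and $Y_v\ge z_{j-1}-C$. Applying (9) with both times equal to $v$ shows that $x_v$ is $\delta$-thermal. So (6) applies to $[s_j,t_j]$ and gives
$$z_j<z_{j-1}+\epsilon_1V/4+C|E_{t_j}-E_{s_j}|/M+o(V).$$
The walker therefore visits at least $cM\epsilon_1V$ distinct levels during $[s_j,t_j]$.

At these levels, $w_s$ lies in $[z_{j-1}-\epsilon_1V/4-C,\ z_j+C]$. These ranges are disjoint for distinct even $j$, and there are at least $\epsilon/(3\epsilon_1)$ such $j$. It follows that $N\ge cM\epsilon V$, which is false for large $M$. ∎

**Step 1. Non-thermal times are rare.** Fix $\delta>0$ and put $\gamma=\gamma(\delta)$. Use Lemmas 3 and 6 with $\epsilon=\gamma/4$ and a common $A$. Divide $[0,\sigma]$ into $O(1)$ intervals of length at most $\rho V^2/\eta$.

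Suppose that $x_v$ is not $\delta$-thermal and that $v'\ge v+2AV$ lies in the same interval as $v$. Lemma 3 gives $\bar Y_{v+AV}\le\bar Y_v-3\gamma V/4$. Lemma 6, started at $v+AV$, then gives
$$\bar Y_{v'}\le\bar Y_v-\gamma V/2.$$
Since $|\bar Y|=O(V)$, each interval contains only $O(1)$ non-thermal times with mutual gaps of at least $2AV$. Hence all times in $[0,\sigma]$ that are not $\delta$-good are covered by $O(1)$ intervals of length $2AV$.

**Step 2. The profile.** Fix $M>2K$ and apply Step 1 with $\delta=\delta(M)$. Then $[0,t]$ is a union of $O(1)$ consecutive intervals with common endpoints, each either good or of length $O(V)$. Let $\chi(E)$ be the total increase of $u(E)$ on those of the second kind. By (2), $\sum_E\chi(E)=O(\eta V)=o(V)$.

For $|a-a'|=M$, consider the ratio
$$\frac{G_v(a')}{G_0(a')+C\sum_{E\in I_a}G_v(E)},$$
with $C$ as in (7). The maximum of this ratio and 1 starts at 1. By (7), it grows by a factor of at most $1+o(1)$ over each good interval. Over all the other intervals together it grows by a factor of at most $e^{\chi(a')}$. Therefore
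$$w_t(a')\le\max\{w_0(a'),w_t(a)\}+C+\chi(a'),$$
where $C$ does not depend on $M$.

Iterate this inequality from any $E\in I$ toward a minimizer $E^*$ of $w_t$, in steps of $M$. The final distance, which is less than $M$, costs at most $CM$. Since $w_0=-S$ is convex and $w_0(E^*)\le\underline w_t$, the values of $w_0$ between $E$ and $E^*$ are at most $\max\{w_0(E),\underline w_t\}$. We obtain
$$\max\{w_0(E),\underline w_t\}\le w_t(E)\le\max\{w_0(E),\underline w_t\}+CN/M+o(V).$$
As $M$ is arbitrary, for each $\epsilon'>0$, w.h.p.,
$$0\le u_t(E)-(S(E)+\underline w_t)_+\le\epsilon'V\qquad\text{for all }E\in I,\ t\le\sigma.\tag{S14}$$

**Step 3. The height.** We claim that for each $\epsilon>0$, w.h.p.,
$$Y_t\le\underline w_t+\epsilon V\qquad\text{for all }t\le\sigma.\tag{S15}$$
Take $\rho$ and $A$ from Lemma 6 with $\epsilon/2$. For $t\le\rho V^2/\eta$, the claim follows from (8) and that lemma with $s=0$.

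For later $t$, use (S14) with a small $\epsilon'$. If $Y_v>\underline w_v+\epsilon'V$, then (S14) forces $u_v(E_v)\le\epsilon'V$. By (2), this happens at no more than $N\epsilon'V/\eta$ positive times. At all times, $Y_v\le\underline w_v+CV$.

The $\rho V^2/\eta$ iterations before $t$ contain $\lfloor\rho V/(A\eta)\rfloor$ disjoint blocks of length $AV$. On one of them, the average of $Y$ is at most $\underline w_t+\epsilon'V+C\epsilon'V/\rho$. For small $\epsilon'$ this is below $\underline w_t+\epsilon V/2$. Lemma 6, started at the end of that block, proves (S15).

**Step 4. The run is not stopped early.** Let $\gamma_0=\gamma(\delta_0)$. Suppose that $x_\sigma$ is not $\delta_0$-thermal. Lemma 3 and (S15), both with $\epsilon=\gamma_0/4$, give
$$\underline w_\sigma\le Y_\sigma\le\bar Y_\sigma-3\gamma_0V/4\le\underline w_\sigma-\gamma_0V/2.$$
This is impossible, so $\sigma=T$ w.h.p.

**Step 5. The water level.** By (S14), Lemma 1(c) and (4), the profiles $(\log g+\underline w_t)_+$ and $(\log g-\lambda_t)_+$ have sums that differ by at most $2\epsilon'VN$. One profile dominates the other, and both $-\underline w_t$ and $\lambda_t$ are at most $\max_IS$.

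If $|\lambda_t+\underline w_t|\ge yV$ for a fixed $y\in(0,1]$, the profiles differ by at least $yV/2$ wherever $\log g\ge\max_IS-yV/2$. There are at least $cyV$ such levels, because $S$ is $b$-Lipschitz. Hence $|\lambda_t+\underline w_t|\le C\sqrt{\epsilon'}\,V$ for small $\epsilon'$.

Part 1 of the theorem now follows from (S14). Part 2 follows from (S15), Lemma 1(c) and $Y_t\ge-S(E_t)$. ∎

### E. Proof of Corollary 1

Clearly $\mathcal W\le NV\log q$. The bounded differences inequality gives $\log Z(\beta)\le V\log q-\beta\bar E+C\beta^2V$, so
$$S(E)\le S(\bar E)-c(E-\bar E)^2/V.$$
By Lemma 1(a), $\max_IS-\min_IS\ge cV$. Now (S1) and Lemma 1(c) give $\mathcal W\ge cV^2$.

Apply Theorem 1 with a small $\epsilon'$ and large $\tau$. As a function of $\lambda_t$, the left side of (4) is $N$-Lipschitz, equals $\mathcal W$ at $\log g_{\min}$, and has slope $-N$ below that point.

Once $|u_t|\ge\mathcal W+2\epsilon'VN$, which happens before $T$, part 1 of the theorem gives $u_t\ge\epsilon'V$ at every level. By (2), every level has then been visited. This bounds $|u_{t_{\rm eq}}|$ from above.

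By time $t_{\rm eq}$, a level with $g=g_{\min}$ has been visited. Part 2 of the theorem and the monotonicity of $\lambda_t$ give $\lambda_t\le\log g_{\min}+\epsilon'V$ for $t\ge t_{\rm eq}$. Hence $|u_{t_{\rm eq}}|\ge\mathcal W-\epsilon'VN$, which completes part 1 of the corollary.

The same bound on $\lambda_t$ lets us drop the positive part in Theorem 1. For $t_{\rm eq}\le t\le T$,
$$\max_{E\in I}|u_t(E)-\log g(E)+\lambda_t|\le2\epsilon'V.$$
Since $\sum_{E\in I}g(E)=(1-o(1))q^V$, the normalization in (10) gives part 2. ∎
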